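# Explanations Beyond Monotonic Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal explanations of a monotonic classifier can be computed by running it on a few points, without access to its internals. It has been conjectured that full monotonicity is necessary for this. This paper determines which prior knowledge about a classifier permits such explanations. The results cover every family of classifiers over a finite domain that is closed under fixing and tying features. Each family has an *isolation number* $w\in\{0,1,2,\dots,\infty\}$. If $w$ is finite, the randomized query complexity of deciding whether a subset of the $N$ features suffices for a prediction is $\Theta(N^w)$, and abductive and contrastive explanations can be computed in polynomial time. Otherwise, all three problems need exponentially many queries. A single sampling distribution attains the optimal bound for every tractable family. The conjecture is false in general, but it holds for boolean families closed under majority voting.

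## 1 Introduction

Model-agnostic explainers access a classifier only by querying it. The best-known ones, such as SHAP (Lundberg & Lee, 2017) and Anchor (Ribeiro et al., 2018), do not guarantee that the features they report entail the prediction. Formal explanations do (Shih et al., 2018; Ignatiev et al., 2019), but their computation usually relies on a representation of the model.

Monotonic classifiers allow both properties at once. Marques-Silva et al. (2021) observed that two queries decide whether a set of features suffices for the prediction of a monotonic classifier. They derived from this test algorithms for computing and enumerating formal explanations. They also conjectured that full monotonicity is necessary for tractable explanations, and left partial monotonicity open. The underlying question is what must be known about a black box in order to explain it rigorously, and how many queries are then needed.

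This paper answers the question for all properties that are preserved when features are fixed or tied together. Full monotonicity, partial monotonicity and bounded polynomial degree are properties of this kind.

First, the paper shows that the cost of the sufficiency test is either exponential or $\Theta(N^w)$, where $w$ is an integer with a combinatorial definition. Thus no family has cost $\Theta(\log N)$, $\Theta(\sqrt N)$, $\Theta(N\log N)$ or $N^{\Theta(\log N)}$. The upper bound rests on a density theorem, which is the main technical result: if a candidate explanation has a counterexample, then with constant probability a random point is within Hamming distance $w$ of one. The distribution of the random point does not depend on the family.

Second, the paper shows that abductive and contrastive explanations can be found with polynomially many queries exactly when $w$ is finite.

Third, the paper settles the conjecture in the black-box setting, gives the exact cost of the test under partial monotonicity for boolean classifiers, and extends the classification to mixed and real-valued features.

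Section 2 gives the definitions. Section 3 proves the classification and discusses earlier work, Section 4 derives its consequences, and Section 5 concludes. One analytic inequality is proved in the appendix.

## 2 Preliminaries

**Classification problems.** Let $\mathbb D$ be a finite domain with $q\ge2$ values, and write $[N]=\{1,\dots,N\}$. A classifier on the features $[N]$ is a function $\kappa:\mathbb D^N\to\mathcal K$, where $\mathcal K$ is a finite set of classes. A *query* evaluates $\kappa$ at one point. Other domains are treated in Section 4.2.

**Closed families.** A *substitution* replaces each argument of $\kappa$ either by a constant from $\mathbb D$ or by one of the variables $z_1,\dots,z_n$. The result is a classifier on $n$ features. Substitutions can fix features, tie them together, permute them and add unused ones. A family $\mathfrak M$ of classifiers, with any numbers of features, is *closed* if substitutions map it into itself.

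Many families are defined by requirements of the following form: if points $\mathbf x^1,\dots,\mathbf x^k$ satisfy $(x^1_i,\dots,x^k_i)\in R$ for every feature $i$, then $(\kappa(\mathbf x^1),\dots,\kappa(\mathbf x^k))\in S$. Such a family is closed whenever each relation $R$ contains the constant tuples (see Pippenger, 2002, for the general theory). Monotonicity is the case where $R$ and $S$ are total orders.

**Example 1 (Running example).** Let $\mathbb D=\mathcal K=\{0,1\}$. The family $\mathfrak M_t$ consists of the classifiers that are non-decreasing in all but at most $t$ features. The explainer is not told which features are the exceptions. This family is closed, and $\mathfrak M_0$ is the family of monotonic classifiers.

**Abductive and contrastive explanations.** Let $\kappa(\mathbf v)=c$. A set $\mathcal X\subseteq[N]$ is *sufficient* if $\kappa(\mathbf x)=c$ for every $\mathbf x$ that agrees with $\mathbf v$ on $\mathcal X$. An abductive explanation (AXp) is a subset-minimal sufficient set. A contrastive explanation (CXp) is a subset-minimal set whose complement is not sufficient.

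From now on we fix a closed family $\mathfrak M$ and a class $c$ predicted somewhere by one of its members. Let $T(N)$ be the least worst-case number of queries with which a randomized algorithm decides sufficiency with error at most $1/3$. The algorithm must work for all $\kappa\in\mathfrak M$ on $N$ features, all $\mathbf v$ with $\kappa(\mathbf v)=c$, and all $\mathcal X$. The evaluation of $\kappa(\mathbf v)$ is always counted as a query. Constants in asymptotic notation may depend on $\mathfrak M$ and $c$.

**Isolation number.** Let $\mathcal C$ be the collection of *counterexample sets* $\{\mathbf x:\kappa(\mathbf x)\ne c\}$, for $\kappa\in\mathfrak M$. It is closed under substitutions. A subset of $\mathbb D^n$ is said to have *arity* $n$.

View a point of $\mathbb D^{s+m}$ as a *head* of $s$ positions followed by a *tail* of $m$ positions. A head position is *isolated* if its value occurs nowhere in the tail. An *$(s,m,t)$-obstruction* is a nonempty $G\in\mathcal C$ of arity $s+m$ in which every point has at least $t$ isolated positions. The *isolation number* is

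$$
w=\sup\{t:\ \text{for some } s,\text{ an }(s,m,t)\text{-obstruction exists for every }m\ge1\}.
$$

If $\mathcal C$ has no nonempty member, we set $w=0$.

Fixing one tail position of an $(s,m+1,t)$-obstruction to its value in some point of the set gives an $(s,m,t)$-obstruction. Hence, if $w$ is finite, each $s$ has a threshold $m_0(s)$ such that:

> $(*)$ For $m\ge m_0(s)$, every nonempty $G\in\mathcal C$ of arity $s+m$ has a point with at most $w$ isolated positions.

**Example 2.** For a monotonic classifier, every nonempty counterexample set contains the least or the greatest point of feature space. These points have no isolated position, so $w=0$. The classifier that predicts $1$ only at $0^t1^m$ belongs to $\mathfrak M_t$. Hence $w\ge t$ for $\mathfrak M_t$ and $c=0$. Section 4.1 shows that equality holds.

## 3 Explanations for Closed Families

This section proves the following classification and applies it to AXp's and CXp's.

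**Theorem 1.** *Let $\mathfrak M$ be a closed family over a finite domain, with isolation number $w$ for the class $c$.*

1. *If $w$ is finite, then $T(N)=\Theta(N^w)$. The upper bound is attained with non-adaptive queries and one-sided error.*
2. *If $w=\infty$, then $T(N)=\Omega(2^N/\sqrt N)$.*

### 3.1 Finite Isolation Number

Say that $\mathcal C$ is *$d$-merging* if every nonempty $G\in\mathcal C$ of arity $2d$ has a point $\mathbf y$ with $y_{2j-1}=y_{2j}$ for some $j\in[d]$. By closure, this property applies to any point of any member of $\mathcal C$ and any $d$ disjoint pairs of positions. We can make one pair equal and remain in the set, changing only positions in the $d$ pairs.

**Proposition 1.** *Let $\mathcal C$ be $d$-merging, and let $\mathbf x\in G\in\mathcal C$, with a head of any length and a tail of length $d+q$. Then some $\mathbf y\in G$ has fewer than $d$ isolated positions, agrees with $\mathbf x$ on the head positions not isolated in $\mathbf x$, and has every tail value of $\mathbf x$ in its tail.*

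*Proof.* Suppose that at least $d$ positions are isolated. Mark one tail position for each value in the tail. Pair $d$ isolated positions with $d$ unmarked tail positions, and make one pair equal. The marked positions preserve the old tail values, so non-isolated head positions remain non-isolated, and they are unchanged. At least one isolated position becomes non-isolated. Repeat until fewer than $d$ remain. ∎

A *switch* of $\mathbf x$ is an index $i$ with $x_i\ne x_{i+1}$. A *run* is a maximal interval on which $\mathbf x$ is constant. The next proposition, and the implication from (b) to (c) after it, adapt Lemmas 5 and 6 of Zhuk (2015).

**Proposition 2.** *If $\mathcal C$ is $d$-merging, every nonempty $G\in\mathcal C$ has a point with fewer than $2d$ switches.*

*Proof.* Take a point with the fewest switches, and suppose that it has at least $2d$ runs. Tie each of the first $2d$ runs into one variable, and fix all other positions. Merging gives a point of $G$ that is constant on each old run and has the same value on two adjacent ones. It has fewer switches, a contradiction. ∎

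**Proposition 3.** *The following are equivalent: (a) $w$ is finite; (b) for some $s,m\ge1$ there is no $(s,m,s)$-obstruction; (c) $\mathcal C$ is $d$-merging for some $d$.*

*Proof.* Given (a), statement (b) follows from $(*)$ with $s=w+1$.

Given (b), put $d=q^2sm$, and let $\mathbf x\in G\in\mathcal C$ with arity $2d$. At least $sm$ of the pairs $(x_{2j-1},x_{2j})$ equal the same $(a,b)$. Index $sm$ of them by $[s]\times[m]$. In pair $(i,j)$, substitute head variable $i$ for the first position and tail variable $j$ for the second. Fix all other positions as in $\mathbf x$. The resulting set contains $a^sb^m$. By (b), it has a point in which some head variable $i$ equals some tail variable $j$. Pair $(i,j)$ is equal in the corresponding point of $G$, which proves (c).

Given (c), Proposition 1 yields $w<d$. ∎

### 3.2 Lower Bounds

Let $\kappa\in\mathfrak M$ have a nonempty counterexample set $G$ of arity $N$, and permute its features uniformly at random. Suppose that each fixed point lies in the permuted set with probability at most $\varepsilon$. We claim that

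$$
T(N)\ge \frac1{3\varepsilon}. \tag{1}
$$

The constant classifier $c$ belongs to $\mathfrak M$. Run an optimal algorithm on it, with $\mathcal X=\emptyset$ and any $\mathbf v$. With probability at least $2/3-\varepsilon T(N)$, the algorithm answers "sufficient" and none of its queries, including $\mathbf v$, lies in the permuted set. In that event the permuted classifier is a legal input on which the same run is wrong. Thus $2/3-\varepsilon T(N)\le1/3$, which is (1).

**Finite isolation number.** For $w=0$ we have $T(N)\ge1$ by convention. For $1\le w<\infty$, choose $s$ as in the definition of $w$. For $N>qs$, let $G$ be an $(s,N-s,w)$-obstruction.

Fix a point $\mathbf x$, and call a position rare if its value occurs at most $s$ times in $\mathbf x$. There are at most $qs$ rare positions. If $\mathbf x$ lies in the permuted set, then at least $w$ head positions were sent to rare positions. We can therefore take $\varepsilon=\binom sw(qs/N)^w$, and so $T(N)=\Omega(N^w)$.

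**Infinite isolation number.** Put $s=\lfloor N/2\rfloor$. Proposition 3 gives an $(s,N-s,s)$-obstruction. If $\mathbf x$ lies in the permuted set, then the image of the head is $\{i:x_i\in B\}$ for some $B\subseteq\mathbb D$. We can take $\varepsilon=2^q/\binom Ns$, which proves part 2 of Theorem 1. The same count appears in Theorem 7 of Zhuk (2015).

### 3.3 Deciding Sufficiency

Define a random probability distribution $\theta$ on $\mathbb D$ as follows. Choose a nonempty $B\subseteq\mathbb D$ uniformly, and then choose $\theta$ uniformly from the simplex of distributions on $B$. Let $\nu$ be the law of $\theta$, and put

$$
\mathcal U_N=\mathbb E_{\theta\sim\nu}\big[\theta^N\big].
$$

Thus $\mathcal U_N$ draws $\theta$ once, and then draws $N$ independent values from $\theta$. Equivalently, start an urn with one ball for each value in $B$, draw $N$ times, and return each drawn ball together with a copy.

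**Theorem 2.** *If $w$ is finite, there is $\delta>0$ such that, for every $N$ and every nonempty $G\in\mathcal C$ of arity $N$,*

$$
\mathcal U_N\big(\{\mathbf z:\ \mathbf z\text{ is within Hamming distance }w\text{ of }G\}\big)\ge\delta .
$$

This theorem leads to the following test.

> **Algorithm 1.** Deciding sufficiency: $\mathsf{isSufficient}(\mathcal X,\mathbf v)$
>
> 1. $c\gets\kappa(\mathbf v)$ and $n\gets N-|\mathcal X|$.
> 2. Draw $\lceil2/\delta\rceil$ independent points from $\mathcal U_n$.
> 3. For each $\mathbf x\in\mathbb D^n$ within distance $w$ of a drawn point, query $\kappa$ at the point that equals $\mathbf v$ on $\mathcal X$ and $\mathbf x$ elsewhere.
> 4. Return "sufficient" if all answers are $c$, and "not sufficient" otherwise.

The algorithm makes $O(N^w)$ non-adaptive queries and always accepts a sufficient set. If $\mathcal X$ is not sufficient, fixing its features leaves a nonempty member of $\mathcal C$. The algorithm misses it with probability at most $e^{-2}<1/3$. So Theorem 2 completes the proof of Theorem 1.

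The proof of Theorem 2 has three steps. We place the features at random locations in an interval, and find a point of $G$ that is a simple function of the locations. We then split the features into random groups, and move to another point of $G$ that retains little of the first. Finally, a maximal inequality shows that these moves cannot often end in a set of small $\mathcal U_N$-measure.

Assume that $w$ is finite. Fix $d$ such that $\mathcal C$ is $d$-merging, and fix a power of two $L=2^\ell\ge3d+q$.

**Simple points.** Let $\Omega=[2^J]$ with $J\ge\ell$. For $0\le j\le J$, the *cells of level $j$* are the $2^j$ consecutive intervals of length $2^{J-j}$ that partition $\Omega$. We identify points of $\mathbb D^{2^J}$ with functions $h:\Omega\to\mathbb D$. Call $h$ *simple* if, at each level, it is non-constant on at most $L$ cells.

**Proposition 4.** *Every nonempty $H\in\mathcal C$ of arity $2^J$ contains a simple $h$ for which there is a nonempty $B\subseteq\mathbb D$ with the following properties. Each value in $B$ occupies at least a fraction $1/L$ of $\Omega$, and fewer than $d$ elements of $\Omega$ have a value outside $B$.*

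*Proof.* By Proposition 2, some $h^\circ\in H$ has fewer than $2d$ switches. Choose $d+q$ cells of level $\ell$ on which $h^\circ$ is constant, and call them tail cells. For $j\ge\ell$, a *$j$-piece* is a nonempty intersection of a run of $h^\circ$ with a level-$j$ cell outside the tail cells.

Put $h_{\ell-1}=h^\circ$. For $j=\ell,\dots,J$, the function $h_{j-1}$ is constant on each $j$-piece and on each tail cell. Tie each $j$-piece into a head variable and each tail cell into a tail variable. Proposition 1, applied to $h_{j-1}$, gives a function $h_j\in H$ that is again constant on these sets.

Let $I_j$ be the set of elements whose value under $h_j$ occurs on no tail cell. It is a union of fewer than $d$ of the $j$-pieces. By Proposition 1, $I_{j+1}\subseteq I_j$, and $h_{j+1}$ differs from $h_j$ only on $I_j$ and the tail cells. Hence $h=h_J$ also differs from $h_j$ only there.

Consider a cell of level $j\ge\ell$ on which $h$ is non-constant. It lies outside the tail cells, and it either meets $I_j$ or contains a switch of $h^\circ$. There are at most $3d\le L$ such cells. Each level $j<\ell$ has fewer than $L$ cells in total. Thus $h$ is simple.

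Let $B$ be the set of values of $h$ on the tail cells. Each of these values fills a cell of level $\ell$. The elements with other values form $I_J$, and $|I_J|<d$ because $J$-pieces are single elements. ∎

**Few switches and few isolated positions.** Put $k=2d+2q$ and $m_1=\max\{m_0(d),q+1\}$.

**Proposition 5.** *For $m\ge m_1$, every nonempty member of $\mathcal C$ of arity $d+m$ has a point with at most $w$ isolated positions and at most $k$ switches in its tail.*

*Proof.* Take a point given by $(*)$. Fix its head, and fix one tail position for each tail value. Apply Proposition 2 to the remaining positions. No head position becomes isolated. Reinserting the at most $q$ fixed tail positions adds at most $2q$ switches. ∎

**A maximal inequality.** Let $\theta$ be a distribution on $\mathbb D$, and let $\rho>0$. A *$(\theta,\rho)$-kernel* consists of a simple function $h$ and distributions $Q_b$ on the support of $\theta$, one for each $b\in\mathbb D$, such that

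$$
\frac1{|\Omega|}\sum_{u\in\Omega}Q_{h(u)}=\theta,
\qquad
\sum_{a:\,\theta(a)>0}\frac{(Q_b(a)-\theta(a))^2}{\theta(a)}\le\rho^2\quad\text{for all }b. \tag{2}
$$

For $A\subseteq\mathbb D^N$ and $\omega\in\Omega^N$, define

$$
\Phi_\theta(\omega)=\sup\ \big(Q_{h(\omega_1)}\times\dots\times Q_{h(\omega_N)}\big)(A),
$$

where the supremum ranges over all $(\theta,\rho)$-kernels. This function is semialgebraic in $\theta$, and hence measurable. For one fixed kernel and uniform $\omega$, the probability on the right has mean $\theta^N(A)$. The next result limits the gain from choosing the kernel after seeing $\omega$.

**Proposition 6.** *There are $\rho\in(0,1)$ and $C$, depending only on $q$ and $L$, such that for all $J$, $N$, $\theta$ and $A$, and for $\omega$ uniform in $\Omega^N$,*

$$
\mathbb E_\omega\,\Phi_\theta(\omega)\le C\sqrt{\theta^N(A)} .
$$

The appendix gives the proof.

*Proof of Theorem 2.* Let $A$ be the set of points within distance $w$ of $G$. Take $\rho$ from Proposition 6, and fix an integer

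$$
m\ge\max\{m_1,\ 2qL(k+1)^2/\rho^2\}
$$

that does not depend on $N$ or $G$. Note that $m>k$. Choose $J\ge\ell$ with $2^J\ge N^2$. A uniform $\omega\in\Omega^N$ has distinct entries with probability at least $1/2$. We bound $\mathbb E_{\theta\sim\nu}\Phi_\theta(\omega)$ from below for each such $\omega$.

*Step 1: constructing kernels.* The set $\{h:(h(\omega_1),\dots,h(\omega_N))\in G\}$ is a nonempty member of $\mathcal C$. Take $h$ and $B$ from Proposition 4. Call feature $i$ *ordinary* if $h(\omega_i)\in B$, and *special* otherwise. Fewer than $d$ features are special. For $b\in B$, put

$$
p_b=|h^{-1}(b)|\,/\,|h^{-1}(B)|\ \ge 1/L .
$$

Independently for each $b\in B$, draw $\tau_b$ uniformly from the simplex of distributions on $[m]$. Define the distribution

$$
\lambda_b(r)=\Big(1-\frac1m\Big)\frac1m+\frac{\tau_b(r)}m,\qquad r\in[m].
$$

Let $\Gamma$ be the set of tables $g:[m]\times B\to\mathbb D$ with at most $k$ non-constant rows $g(r,\cdot)$. For $g\in\Gamma$ and $b\in B$, let $Q^g_b$ be the law of $g(r,b)$ when $r\sim\lambda_b$. Put

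$$
\theta^g=\sum_{b\in B}p_bQ^g_b,\qquad Q^g_b=\theta^g\ \text{ for }b\notin B .
$$

The first condition in (2) holds by construction. The support of $\theta^g$ is the image of $g$. For every $a$ in this image and every $b$,

$$
\theta^g(a)\ge\frac1{2Lm},\qquad |Q^g_b(a)-\theta^g(a)|\le\frac{k+1}m. \tag{3}
$$

The first bound follows from $p_b\ge1/L$ and $\lambda_b(r)\ge1/(2m)$. For the second, compare $Q^g_b(a)$ and $Q^g_{b'}(a)$ for $b,b'\in B$. The contributions of the uniform parts of $\lambda_b$ and $\lambda_{b'}$ differ by at most $k/m$, and those of $\tau_b$ and $\tau_{b'}$ by at most $1/m$. Now average over $b'$.

By (3), the second sum in (2) is at most $2qL(k+1)^2/m\le\rho^2$. Thus $(h,Q^g)$ is a $(\theta^g,\rho)$-kernel. Write $P^g=\prod_iQ^g_{h(\omega_i)}$.

*Step 2: these kernels reach $A$.* Fix $\tau$. For each ordinary feature $i$, independently draw a row $r_i\sim\lambda_{h(\omega_i)}$, and let $\mathbf r$ be the vector of rows.

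Apply a substitution to $G$ with $d$ head variables and with tail variables indexed by $[m]\times B$, ordered row by row. The special features receive distinct head variables. Ordinary feature $i$ receives the tail variable $(r_i,h(\omega_i))$. The resulting set is nonempty: give each tail variable $(r,b)$ the value $b$, and give each special feature $i$ the value $h(\omega_i)$.

Choose a point of this set as in Proposition 5. Its tail is a table $g_{\mathbf r}\in\Gamma$. The corresponding point $\mathbf x\in G$ has $x_i=g_{\mathbf r}(r_i,h(\omega_i))$ for every ordinary $i$. All but at most $w$ of its special features have values in the image of $g_{\mathbf r}$.

For a fixed $g$, we can sample $\mathbf z\sim P^g$ by drawing $\mathbf r$, setting $z_i=g(r_i,h(\omega_i))$ for ordinary $i$, and drawing the special features independently from $\theta^g$. Condition on any $\mathbf r$ with $g_{\mathbf r}=g$. By (3), with probability at least $(2Lm)^{-d}$ we have $z_i=x_i$ for every special $i$ such that $x_i$ is in the image of $g$. In that event $\mathbf z\in A$. Hence, for every $\tau$,

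$$
\sum_{g\in\Gamma}\Phi_{\theta^g}(\omega)\ \ge\ \sum_{g\in\Gamma}P^g(A)\ \ge\ (2Lm)^{-d}\sum_{g\in\Gamma}\Pr[g_{\mathbf r}=g]\ =\ (2Lm)^{-d}. \tag{4}
$$

*Step 3: the law of $\theta^g$ is dominated by $\nu$.* Fix $g\in\Gamma$, with image $B'$, and let $\tau$ be random. Since $m>k$, some row $r_0$ of $g$ is constant, say with value $a_0$. The variables $\tau_b(r)$ with $r\ne r_0$ have a joint density that is at most $(m!)^q$ and is supported in a unit cube.

For $a\in B'\setminus\{a_0\}$, the number $\theta^g(a)$ is a constant plus the sum of $p_b\tau_b(r)/m$ over $(r,b)\in g^{-1}(a)$. These sets $g^{-1}(a)$ are nonempty, pairwise disjoint, and avoid row $r_0$. For each such $a$, replace one variable from $g^{-1}(a)$ by $\theta^g(a)$. This change of variables has Jacobian at least $(Lm)^{-q}$. Integrating out the remaining variables over $[0,1]$ shows that $(\theta^g(a))_{a\in B'\setminus\{a_0\}}$ has density at most $(m!\,Lm)^q$.

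In the same coordinates, the uniform distribution on the simplex of $B'$ has density $(|B'|-1)!\ge1$. The law $\nu$ selects this simplex with probability at least $2^{-q}$. Therefore the law of $\theta^g$ is at most $C_1\nu$, where $C_1=(2\,m!\,Lm)^q$. If $|B'|=1$, the simplex is a single point and the same bound holds.

*Step 4: averaging.* Take the expectation of (4) over $\tau$, and use $|\Gamma|\le q^{qm}$. For every $\omega$ with distinct entries, this gives

$$
(2Lm)^{-d}\le q^{qm}C_1\,\mathbb E_{\theta\sim\nu}\Phi_\theta(\omega).
$$

Now average over $\omega$. Proposition 6 and Jensen's inequality give

$$
\tfrac12(2Lm)^{-d}\le q^{qm}C_1C\ \mathbb E_{\theta\sim\nu}\sqrt{\theta^N(A)}\le q^{qm}C_1C\sqrt{\mathcal U_N(A)} .
$$

None of the constants depends on $N$ or $G$. ∎

### 3.4 Finding One AXp and One CXp

A superset of a sufficient set is sufficient, so the usual deletion procedures apply. To find an AXp, start with $\mathcal X=[N]$, and remove each feature in turn if the remaining set is sufficient. To find a CXp, first test whether $\emptyset$ is sufficient, in which case no CXp exists. Otherwise start with $\mathcal Y=[N]$, and remove each feature in turn if the complement of the remaining set is not sufficient.

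Each procedure makes at most $N+1$ tests. Repeating Algorithm 1 $O(\log N)$ times per test keeps the total error below $1/3$. Alternatively, Proposition 2 gives an error-free test: query all $O(N^{2d-1})$ assignments to the free features that have fewer than $2d$ switches.

Conversely, $\emptyset$ is sufficient if and only if it is the only AXp, and also if and only if no CXp exists. The lower bounds of Section 3.2 use $\mathcal X=\emptyset$, so they apply to both problems. We have proved the following.

**Theorem 3.** *Consider the problem of finding one AXp, and that of finding one CXp or reporting that none exists. If $w$ is finite, each has randomized query complexity $\Omega(N^w)$ and $O(N^{w+1}\log N)$. Each can also be solved deterministically, in time polynomial in $N$ and in the running time of the classifier. If $w=\infty$, each requires $\Omega(2^N/\sqrt N)$ queries.*

### 3.5 Related Work

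Tractable explanations are known for several explicit representations, including linear classifiers (Marques-Silva et al., 2020) and d-DNNF circuits (Huang et al., 2022). Cooper & Marques-Silva (2021) obtain a complexity dichotomy for threshold classifiers from the dichotomy for languages of cost functions. Their dichotomy concerns computation with a given model, whereas Theorem 1 concerns what can be learned about it from queries. They also show that positive and negative decisions can differ in difficulty, which is why $w$ is defined separately for each class.

In the query model, Blanc et al. (2022) and Gupta & Manoj (2022) bound the cost of finding sufficient sets in terms of certificate complexity. The former also show that, for unrestricted functions, the cost is exponential in this parameter. These works do not classify families.

The closest mathematical work is that of Zhuk (2015). Building on the notion of switchability (Chen, 2011), he proved that the powers of a finite algebra need either polynomially or exponentially many generators. The separation of polynomial from exponential cost in this paper is an adaptation of his argument. That argument does not determine the exponent, and Example 5 below shows that no fixed set of test points attains it in general. To our knowledge, the isolation number, Theorem 2 and the bound $\Theta(N^w)$ are new.

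The proof of Proposition 6 combines standard tools: symmetrization and chaining (Ledoux & Talagrand, 1991), and hypercontractivity (Bonami, 1970). Attaching a random sign to each coordinate before applying hypercontractivity is a technique of Bourgain (see O'Donnell, 2014, Chapter 10).

## 4 Applications

### 4.1 Is Monotonicity Necessary?

For boolean features, the isolation number is determined by the counterexample sets that consist of a single point.

**Proposition 7.** *Let $\mathbb D=\{0,1\}$ and $t\ge1$. Then $w\ge t$ if and only if $\mathcal C$ contains $\{1^t0^m\}$ for all $m$, or contains $\{0^t1^m\}$ for all $m$.*

*Proof.* These sets are $(t,m,t)$-obstructions. Conversely, take an $(s,m+1,t)$-obstruction. Each of its points has a constant tail. Fix the last position to a value that it takes in some point, say $0$. Every remaining point has tail $0^m$ and at least $t$ ones. Choose one with the fewest ones, and fix its whole head except for $t$ of these ones. The result is $\{1^t0^m\}$. Fixing the last position to $1$ would give $\{0^t1^m\}$. One of the two cases occurs for infinitely many $m$, and smaller $m$ are obtained by fixing tail positions. ∎

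**Example 3 (Partial monotonicity).** Suppose that the counterexample set of a two-class classifier is a single point with more than $t$ zeros and more than $t$ ones. Then the classifier fails to be non-decreasing in more than $t$ features. With Example 2 and its mirror image, this shows that $\mathfrak M_t$ has $w=t$ for both classes. Its sufficiency test costs $\Theta(N^t)$ queries. In particular, every integer exponent occurs.

**Example 4 (Gated experts).** Consider the boolean classifiers "if $P(\mathbf x)=1$ then $\mu_1(\mathbf x)$ else $\mu_2(\mathbf x)$". Here $P$ is a polynomial of degree at most $t$ over $\mathrm{GF}(2)$, where $t\ge1$, and each expert $\mu_i$ is non-decreasing or non-increasing. This family is closed. A conjunction of $t$ negated features is a valid gate, so $w\ge t$ for both classes.

Now take a point $\mathbf a$ with more than $t$ zeros and more than $t$ ones. The expert selected at $\mathbf a$ is constant on the subcube above $\mathbf a$ or on the subcube below it. That subcube has dimension greater than $t$, so $P$ takes the value $P(\mathbf a)$ an even number of times on it. Hence some other point receives the same class as $\mathbf a$, and Proposition 7 gives $w=t$.

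This family contains parity, which is monotonic in no feature. It also contains all monotonic classifiers, so it cannot be learned exactly with polynomially many queries. Nevertheless, all its predictions can be explained in polynomial time.

These examples refute the conjecture of Marques-Silva et al. (2021). The conjecture does hold, up to reversing the order of the classes, for boolean families that allow ensembles.

**Proposition 8.** *Let $\mathbb D=\mathcal K=\{0,1\}$, and let the closed family $\mathfrak M$ also be closed under the majority vote of three members. Then $w$ is finite if and only if all members are non-decreasing or all are non-increasing.*

*Proof.* In either of these cases $w=0$, as in Example 2. Otherwise, fixing features yields the classifiers $x$ and $\neg x$, and both constants. A vote with a constant gives conjunction or disjunction. So $\mathfrak M$ contains every boolean function, and $w=\infty$. ∎

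For boolean features and two classes, intractability persists when the model is disclosed as a circuit. If $w=\infty$, Proposition 7 shows that $\mathcal C$ contains every singleton. Deciding sufficiency then includes satisfiability for circuits with at most one solution. This has no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$ (Valiant & Vazirani, 1986).

### 4.2 Mixed and Real-Valued Features

**Mixed features.** Suppose that there are $p$ feature types, with finite domains $\mathbb D_1,\dots,\mathbb D_p$, and that substitutions must respect types. Add unused features until all types are equally numerous, and group the features into $p$-tuples with one of each type. This gives a closed family over $\mathbb D_1\times\dots\times\mathbb D_p$.

A sufficiency test on $N$ typed features reduces, after fixing $\mathcal X$, to one on $N$ grouped features. A test on $N$ grouped features is one on $pN$ typed features. Hence the cost for at most $N$ typed features is again $\Theta(N^w)$ for an integer $w$, or $2^{\Omega(N)}$.

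**Real-valued features.** For ordinal features with domain $[0,1]$, we also allow changes of scale. Call a family *ordinally closed* if it is closed under replacing each argument $x_i$ by $\varphi_i(z_{\sigma(i)})$, where $\sigma$ is any map between feature sets and each $\varphi_i:[0,1]\to[0,1]$ is non-decreasing. Monotonic classifiers form such a family. Restricting all members to boolean points gives a closed family, the *boolean trace*.

**Proposition 9.** *Let $\mathfrak M$ be ordinally closed. If some one-feature member satisfies $\kappa(0)=\kappa(1)=c\ne\kappa(u)$ for some $u$, then no bounded number of queries decides sufficiency. Otherwise, Theorems 1 and 3 hold with the isolation number of the boolean trace.*

*Proof.* In the first case, choose $y\in(0,1)$ uniformly. Rescale by sending the values below $y$ to $0$, the value $y$ to $u$, and the values above $y$ to $1$. The only counterexample is now $y$. The argument for (1) applies with $\varepsilon=0$.

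In the second case, each coordinate of a counterexample can in turn be moved to $0$ or $1$ so that the point remains a counterexample. So the free features need only be given boolean values, and the upper bounds follow. For the lower bounds, let every $\varphi_i$ be the threshold at $1/2$. Each member of the trace then extends to a member of $\mathfrak M$ on which a real query is simulated by one boolean query. ∎

### 4.3 Comparison with Sampling-Based Explainers

Anchor seeks a set of features with high *precision*, that is, a high probability of keeping the prediction when the other features are resampled. Marques-Silva et al. (2021) found experimentally that the sets it returns are often not sufficient. The results above show exactly when a suitable choice of distribution and threshold removes this gap.

If $w=0$, then by Theorem 2 every set with precision above $1-\delta$ under $\mathcal U_n$ is sufficient, where $n$ is the number of free features. If $w\ge1$, no classifier-independent distributions have this property for any constant $\delta>0$. They would give a test with $O(1)$ queries, contradicting Theorem 1.

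**Example 5.** Polynomials of degree at most $t$ over $\mathrm{GF}(2)$ have $w=0$ by Proposition 7, since the indicator of a point of $\{0,1\}^N$ has degree $N$. Theorem 1 recovers the known fact that a constant number of random queries tests whether such a polynomial is zero. A deterministic test needs $\sum_{i\le t}\binom Ni$ queries, because some nonzero polynomial in the family vanishes on any smaller set. Randomization is therefore necessary in Theorem 1.

## 5 Conclusions & Discussion

This paper classifies the closed families of classifiers that admit formal, model-agnostic explanations in polynomial time. The criterion is that the isolation number be finite, and this number is the exact exponent of the cost of deciding sufficiency. Monotonic classifiers are one family with isolation number zero.

The results have three limitations. First, Algorithm 1 needs $w$ and a lower bound on $\delta$, and the general proof gives a value of $\delta$ that is too small for practical use. Specific families will need their own estimates. Second, the bounds for finding one AXp or CXp differ by a factor of $N\log N$, and we have not determined the exact cost of these search problems for each family. Third, a restriction on the size of a model in terms of $N$ need not survive the tying of features, so families defined in this way may fall outside the classification.

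## References

Blanc, G., Koch, C., Lange, J., and Tan, L.-Y. The query complexity of certification. In *STOC*, 2022.

Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2), 1970.

Chen, H. Quantified constraint satisfaction and the polynomially generated powers property. *Algebra Universalis*, 65, 2011.

Cooper, M. C. and Marques-Silva, J. On the tractability of explaining decisions of classifiers. In *CP*, pp. 21:1–21:18, 2021.

Gupta, M. and Manoj, N. S. An optimal algorithm for certifying monotone functions. arXiv:2204.01224, 2022.

Huang, X., Izza, Y., Ignatiev, A., Cooper, M., Asher, N., and Marques-Silva, J. Tractable explanations for d-DNNF classifiers. In *AAAI*, 2022.

Ignatiev, A., Narodytska, N., and Marques-Silva, J. Abduction-based explanations for machine learning models. In *AAAI*, 2019.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

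Lundberg, S. M. and Lee, S.-I. A unified approach to interpreting model predictions. In *NeurIPS*, 2017.

Marques-Silva, J., Gerspacher, T., Cooper, M., Ignatiev, A., and Narodytska, N. Explaining naive Bayes and other linear classifiers with polynomial time and delay. In *NeurIPS*, 2020.

Marques-Silva, J., Gerspacher, T., Cooper, M., Ignatiev, A., and Narodytska, N. Explanations for monotonic classifiers. In *ICML*, 2021. arXiv:2106.00154.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Pippenger, N. Galois theory for minors of finite functions. *Discrete Mathematics*, 254, 2002.

Ribeiro, M. T., Singh, S., and Guestrin, C. Anchors: High-precision model-agnostic explanations. In *AAAI*, 2018.

Shih, A., Choi, A., and Darwiche, A. A symbolic approach to explaining Bayesian network classifiers. In *IJCAI*, 2018.

Valiant, L. G. and Vazirani, V. V. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

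Zhuk, D. The size of generating sets of powers. arXiv:1504.02121, 2015.

## A Appendix

We use Bonami's inequality in the following form (O'Donnell, 2014, Chapter 9). Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs, and put $\epsilon_S=\prod_{i\in S}\epsilon_i$. For real coefficients $c_S$ and $t\ge2$,

$$
\Big\|\sum_{S\subseteq[N]}c_S\,\epsilon_S\Big\|_t^2\le\sum_S(t-1)^{|S|}c_S^2. \tag{5}
$$

**Proposition 6.** *There are $\rho\in(0,1)$ and $C$, depending only on $q$ and $L$, such that for all $J$, $N$, $\theta$ and $A$, and for $\omega$ uniform in $\Omega^N$,*

$$
\mathbb E_\omega\,\Phi_\theta(\omega)\le C\sqrt{\theta^N(A)} .
$$

*Proof.* Put $\beta=2q^2+3Lq$, $t=16\beta$ and $\rho=1/(4\sqrt t)$. For vectors and tensors, $|\cdot|$ denotes the Euclidean norm.

*Expansion.* Let $V$ be the space of real functions on the support of $\theta$, and let $e\in V$ be the unit vector with $e(a)=\sqrt{\theta(a)}$. Given a kernel, write

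$$
Q_b(a)=e(a)\big(e(a)+\rho\,\xi_b(a)\big).
$$

Then $\xi_b\perp e$, and $|\xi_b|\le1$ by (2). We denote the kernel itself by $\xi$, and write $\xi[u]=\xi_{h(u)}$. By (2), $\xi[u]$ has mean zero for uniform $u\in\Omega$.

Define $f\in V^{\otimes N}$ by $f(\mathbf z)=1_A(\mathbf z)\prod_ie(z_i)$, so that $|f|^2=\theta^N(A)$. The splitting $V=\mathbb Re\oplus e^\perp$ decomposes $f$ into components $f_S\in(e^\perp)^{\otimes S}$, for $S\subseteq[N]$, with $\sum_S|f_S|^2=|f|^2$. The probability in the definition of $\Phi_\theta$ equals

$$
\Big\langle f,\bigotimes_{i=1}^N\big(e+\rho\,\xi[\omega_i]\big)\Big\rangle
=\sum_S\rho^{|S|}\Big\langle f_S,\bigotimes_{i\in S}\xi[\omega_i]\Big\rangle. \tag{6}
$$

This is linear in $f$. It therefore suffices to bound the expected supremum of its absolute value by a constant, assuming $|f|=1$.

*Symmetrization.* Let $Y$ be a mean-zero random vector in a normed space, $Y'$ an independent copy, and $\epsilon$ an independent sign. For every fixed vector $y$, convexity gives

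$$
\mathbb E\|y+Y\|\le\mathbb E\|y+Y-Y'\|=\mathbb E\|y+\epsilon(Y-Y')\|\le\mathbb E\|y+2\epsilon Y\|.
$$

Expression (6) is affine in each $\xi[\omega_i]$. Apply this inequality for $i=1,\dots,N$ in turn, conditioning on all other variables and using the supremum norm over kernels. It remains to bound $\mathbb E_{\omega,\epsilon}\sup_\xi|X_\xi|$, where

$$
X_\xi=\sum_S(2\rho)^{|S|}\epsilon_S\Big\langle f_S,\bigotimes_{i\in S}\xi[\omega_i]\Big\rangle.
$$

*Moments.* Fix $\omega$. Since $t(2\rho)^2=1/4$, inequality (5) gives $\|X_\xi\|_t\le1$. For vectors of norm at most one, telescoping and the Cauchy–Schwarz inequality give

$$
\Big|\bigotimes_{i\in S}x_i-\bigotimes_{i\in S}x_i'\Big|^2\le|S|\sum_{i\in S}|x_i-x_i'|^2 .
$$

Hence (5) also gives, for any two kernels,

$$
\|X_\xi-X_{\xi'}\|_t^2\le\sum_i\alpha_i\,\big|\xi[\omega_i]-\xi'[\omega_i]\big|^2,
\qquad
\alpha_i=\sum_{S\ni i}|S|\,4^{-|S|}|f_S|^2. \tag{7}
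$$

The weights $\alpha_i$ do not depend on $\omega$, and $\sum_i\alpha_i=\sum_S|S|^24^{-|S|}|f_S|^2\le1$.

*Weights in a cell.* Say that index $i$ lies in a cell if $\omega_i$ does. The *leader* of an occupied cell is its index of largest weight, with ties broken by index. For $j<J$, let $\gamma_j$ be the maximum, over the cells of level $j$, of the total weight of the non-leaders in the cell. For $j\ge J$, put $\gamma_j=0$.

If a cell has total weight $W$ and leader weight $\alpha$, then the sum of $\alpha_i\alpha_{i'}$ over ordered pairs of distinct indices in it is

$$
\sum_i\alpha_i(W-\alpha_i)\ge W(W-\alpha)\ge(W-\alpha)^2 .
$$

Two distinct indices share a cell of level $j$ with probability $2^{-j}$. It follows that

$$
\mathbb E_\omega\gamma_j^2\le2^{-j}. \tag{8}
$$

*Signatures.* For $j\ge0$, the *$j$-signature* of a kernel records:

1. the integers $\lfloor2^j\xi_b(a)\rfloor$, for all $a$ and $b$;
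2. for each cell of level at most $\min(j,J)$, whether $h$ is constant on it, and its value if so;
3. if $j<J$, the value $h(\omega_i)$ at the leader $i$ of each occupied level-$j$ cell on which $h$ is non-constant.

The first item has at most $2^{(j+2)q^2}$ possibilities. The second can be specified level by level, describing only the at most $2L$ children of non-constant cells. So it has at most $(q+1)^{2L(j+1)}$ possibilities. Given the second, the third has at most $q^L$. In total there are at most $2^{\beta(j+1)}$ signatures.

If two kernels have the same $j$-signature, their functions $h$ and $h'$ agree at $\omega_i$ except on a set of indices of total weight at most $L\gamma_j$. Also, $|\xi_b-\xi'_b|^2\le q4^{-j}$ for every $b$. By (7),

$$
\|X_\xi-X_{\xi'}\|_t\le\eta_j:=\sqrt{q4^{-j}+4L\gamma_j}.
$$

By (8) and Jensen's inequality,

$$
\mathbb E_\omega\eta_j\le(\sqrt q+2\sqrt L)\,2^{-j/4}. \tag{9}
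$$

*Chaining.* For fixed $\omega$, choose one representative kernel for each $j$-signature that occurs, and let $\pi_j\xi$ be the representative for $\xi$. Since $\eta_j\to0$ and there are finitely many sign vectors, $X_{\pi_j\xi}\to X_\xi$ for every choice of signs. Thus

$$
X_\xi=X_{\pi_0\xi}+\sum_{j\ge0}\big(X_{\pi_{j+1}\xi}-X_{\pi_j\xi}\big).
$$

The difference with index $j$ has $L^t$ norm at most $\eta_j+\eta_{j+1}$. As $\xi$ varies, it ranges over at most $2^{2\beta(j+2)}$ random variables. The expected maximum absolute value of $n$ variables, each of $L^t$ norm at most $\eta$, is at most $n^{1/t}\eta$. Using $t=16\beta$, we obtain

$$
\mathbb E_\epsilon\sup_\xi|X_\xi|\le2^{1/16}+\sum_{j\ge0}2^{(j+2)/8}(\eta_j+\eta_{j+1}).
$$

By (9), the expectation of the right side over $\omega$ is bounded by a convergent geometric series whose sum depends only on $q$ and $L$. ∎
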